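# Lifelong Privacy of Anonymized and Obfuscated Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy against statistical matching is usually analyzed for one pseudonym lasting $m$ samples, although an adversary can observe all of a user's successive pseudonyms. We study such an adversary for $n$ independent users who change pseudonyms simultaneously and forever. Their profiles are arbitrary finite-alphabet stationary ergodic laws drawn from a fixed prior.

Suppose that the information a user's history carries about her next $m$ reports stays below $\log n$, in an explicit mean sense. Under any causal obfuscation that is stationary across pseudonym changes, we prove that the limiting leakage about a fixed window of samples is at most the information in the user's zero-entropy (Pinsker) factor. Without obfuscation, or with symmetric noise redrawn at every change, this bound is exact whenever different users have disjoint Pinsker factors.

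We then consider irreducible aperiodic Markov chains whose transition probabilities have a bounded density, under symmetric noise with a vanishing random level. Up to factors $n^\epsilon$, we determine the privacy region in terms of $m$, the noise level and the period at which that level is redrawn. No period improves the noise-free exponent, and redrawing too rarely can turn perfect privacy into no privacy.

## I. Introduction

Vehicles, wearables and household meters report data for years. Two defenses are common: *anonymization* replaces a user's pseudonym every $m$ samples, and *obfuscation* adds noise to her reports. An adversary who knows the users' habits can try to undo both by matching the reports to statistical profiles.

Montazeri, Houmansadr and Pishro-Nik [2] proved that $n$ users with $d$-parameter Markov profiles have perfect privacy when $m\le n^{2/d-\epsilon}$. Takbiri, Houmansadr, Goeckel and Pishro-Nik [1] added symmetric noise whose level is a secret random number of each user. For binary i.i.d. data, a vanishing amount of this noise gives privacy for every $m$. For Markov chains they proved a converse and left two questions open: what is the exact privacy region, and how often should the noise level be redrawn?

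These analyses, and successors such as [3], [4], give the adversary the data of *one* pseudonym per user. Nothing is lost by this when the data are i.i.d. and the noise is fresh. Otherwise the adversary may join fragments across pseudonym changes, and he has unlimited time to accumulate weak evidence. A single-pseudonym guarantee therefore does not say whether changing pseudonyms protects a user.

Attacks that join fragments are documented for vehicular networks [5], aggregated mobility data [6] and wireless identifiers [7]. Naor and Vexler [8] study how persistent randomness in a privacy mechanism lets users be tracked, and we borrow that qualitative idea. Su, Cheng and Wang [9] bound the mutual information leaked by one round of shuffling. The present work differs from these in three ways. First, its guarantees hold over infinitely many dependent rounds. Second, the general results need no parametric model or mixing assumption. Third, it identifies the information that still leaks.

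Section II gives the framework. Section III proves the general privacy theorem, and Section IV its converses. Section V answers the two questions of [1].

### A. Summary of the Results

A user's *routine* is the part of her behavior that can be predicted from the arbitrarily remote past, such as the phase of a periodic activity. Her *predictive information* is what her history says about her next $m$ reports.

1. If the predictive information is below $\log n$, in the sense that $\delta_n\to0$ in (1), the leakage about any fixed window is asymptotically at most that of the routine (Theorem 1). This holds for causal obfuscation that is stationary across pseudonym changes. Under uniform integrability, the same condition is necessary and sufficient for an exposed user to regain anonymity at her next change (Theorem 2).

2. If different users have disjoint routines, the adversary recovers every routine exactly. He does so for every $n$ and $m$, and through periodically redrawn symmetric noise (Theorem 3). Where Theorem 1 also applies, this gives the exact limiting leakage. Without disjointness, for fixed $m$ and no noise, he learns some part of the routine exactly and asymptotically nothing else (Theorem 4).

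3. For Markov chains, Theorem 5 gives the privacy region of the mechanism of [1]. With noise level $n^{-\gamma}$, $\gamma>0$, users have perfect privacy when $m$ is polynomially below the following value, and no privacy when it is polynomially above.

| Noise | Critical $m$ |
|---|---|
| None, or redrawn every $o(n^{2/d})$ samples | $n^{2/d}$ |
| Never redrawn, all transitions allowed | $n^{\min\{2/d,\ (2+2\gamma)/(d+1)\}}$ |
| Never redrawn, some transition forbidden | $n^{\min\{2/d,\ (2+\gamma)/(d+1)\}}$ |

## II. Framework

*Data Samples Model:* Let $A=\{0,\dots,r-1\}$, $r\ge2$. Fix a prior $\mu$ on the stationary ergodic laws on $A^{\mathbb Z}$. The profiles $P_1,\dots,P_n$ are i.i.d. with law $\mu$. Given $P_u$, the samples $(X_u(k))_{k\in\mathbb Z}$ of user $u$ have law $P_u$.

*Obfuscation Model:* User $u$ reports $Z_u(k)\in A$. The triples $(P_u,X_u,Z_u)$ are i.i.d. across users. Both $m$ and the mechanism may depend on $n$. We call the mechanism *admissible* if:

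- given $P_u$, the law of $(X_u,Z_u)$ is invariant under a shift by $m$;
- for every integer $e$, given $P_u$ and the samples up to time $em$, the reports up to time $em$ are independent of later samples.

An admissible mechanism may use the data, the profile and long-lived secret randomness.

The *symmetric mechanism* has parameters $a\in[0,1/2]$ and $\tau$. In each period $\{j\tau+1,\dots,(j+1)\tau\}$, each user independently draws $R\sim\mathrm{Uniform}[0,a]$. Each of her samples in that period is independently replaced, with probability $R$, by a uniformly chosen different symbol. We assume that $\tau$ divides $m$, is a multiple of $m$, or is infinite, in which case $R$ is drawn once. This mechanism is admissible when $\tau\mid m$ or $\tau=\infty$. The case $a=0$ means no obfuscation.

*Anonymization Model:* Epoch $e\in\mathbb Z$ consists of the times $em+1,\dots,(e+1)m$. The reports of user $u$ in epoch $e$ form her *fragment* $B_u(e)\in A^m$. The $n$ fragments are released under a fresh uniform permutation $\Pi_e$, giving $Y(e)$. Their order says nothing about the data, so we identify $Y(e)$ with the multiset of fragments except when pseudonyms are being guessed.

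*Adversary Model:* The adversary knows the model and $\mathbf P=(P_1,\dots,P_n)$, and observes $\mathbf Y=(Y(e))_{e\in\mathbb Z}$. He does not know the permutations or the users' private randomness.

For the window $V_u=(X_u(k+1),\dots,X_u(k+w))$, define the leakage
$$I_n(k,w)=I(V_1;\mathbf Y\mid\mathbf P).$$

**Definition 1.** Users have *lifelong perfect privacy* if $\sup_k I_n(k,w)\to0$ for every fixed $w$.

**Definition 2.** Users have *no privacy* if $X_1(k)$ can be estimated from $(\mathbf P,\mathbf Y)$ with error probability tending to zero, uniformly in $k$.

**Definition 3.** The *routine* of user $u$ is the $\sigma$-field
$$\mathcal T_u=\bigcap_{\ell\ge1}\sigma\big(P_u,\ X_u(k):k\le-\ell\big).$$
We put $\rho_w=I(V_1;\mathcal T_1\mid P_1)$, which does not depend on $k$.

***Discussion:*** For a given profile, the routine is the Pinsker factor of the process, that is, its largest zero-entropy factor [11]. A process with trivial routine is called a K-process. Irreducible aperiodic Markov chains and their noisy observations are examples. We have $\rho_w=0$ for all $w$ exactly when almost every profile is a K-process.

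***Notation:*** Logarithms are natural, and $\sigma$-fields are compared up to null sets. The *history* $S_u(e)$ consists of $P_u$ and all samples and reports of user $u$ up to time $em$. Let $\mathcal F_e=\sigma(S_1(e),\dots,S_n(e))$. Writing $S=S_1(0)$ and $B=B_1(0)$, define
$$L=\frac{\Pr(B\mid S)}{\Pr(B)},\qquad \delta_n=\mathbb E\,g(L/n),\tag{1}$$
where
$$g(x)=\int_0^1\log(1+x/t)\,dt=(1+x)\log(1+x)-x\log x.$$
The mean of $\log L$ is $I(S;B)$. Without obfuscation, this is the predictive information of Bialek, Nemenman and Tishby [10] for a randomly chosen user.

The function $g$ is increasing and concave, with $g(0)=0$. It satisfies $g(x)\le1+\log(1+x)$ and $g(x)\le5x^{1/3}$. Since $\mathbb EL\le r^m$, we have $\delta_n\to0$ for every prior and mechanism when $r^m=o(n)$.

## III. Perfect Privacy Analysis: Stationary Ergodic Case

**Theorem 1.** For any prior $\mu$, if

- the mechanism is admissible;
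- $\delta_n\to0$;

then, for every $w$,
$$\limsup_{n\to\infty}\ \sup_k I_n(k,w)\le\rho_w.$$
In particular, if almost every profile is a K-process, users have lifelong perfect privacy.

**Intuition behind the Proof of Theorem 1:** One might try to reduce the problem to a few epochs by revealing all the others. This fails in general, because there are K-processes whose remote past and remote future together determine the present [15]. We therefore reveal only the past.

Lemma 1 shows that a shuffled epoch has only $o(n)$ nats of information in common with the past of all users. Lemma 2 uses stationarity to show that this same quantity bounds everything the *infinite future* can add about the present epoch. The $o(n)$ nats are then shared among $n$ independent users.

**Lemma 1.** Let $(\xi_u,B_u)$, $u=1,\dots,n$, be i.i.d. pairs with $B_u$ finite-valued. Let $Y$ be the multiset $\{B_1,\dots,B_n\}$, and let $L(\xi,b)=\Pr(B_1=b\mid\xi_1=\xi)/\Pr(B_1=b)$. Then
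$$I(\xi_1,\dots,\xi_n;Y)\le n\,\mathbb E\,g\big(L(\xi_1,B_1)/n\big).$$

*Proof.* By the chain rule and independence,
$$I(\xi_1,\dots,\xi_n;Y)\le\sum_u I(\xi_u;Y,\xi_{<u},B_{<u})=\sum_u I\big(\xi_u;\{B_u,\dots,B_n\}\big).$$
Put $j=n-u+1$. The likelihood ratio of the last multiset given $\xi_u$, relative to its unconditional law, is $j^{-1}\sum_{v\ge u}L(\xi_u,B_v)$. Given $(\xi_u,B_u)$, each term with $v>u$ has mean one.

As in soft-covering arguments [13], Jensen's inequality bounds the $u$th summand by $\mathbb E\log(1+L(\xi_1,B_1)/j)$. Finally,
$$\sum_{j=1}^n\log(1+x/j)\le\int_0^n\log(1+x/t)\,dt=n\,g(x/n).\qquad\blacksquare$$

**Lemma 2.** Let the mechanism be admissible. If $f$ is a function of $S_1(e+1)$ with $|f|\le1$ and $\mathbb E[f\mid S_1(e)]=0$, then
$$\big\|\mathbb E[f\mid\mathbf Y,\mathcal F_e]\big\|_2\le2\sqrt{\delta_n}.$$

*Proof.* Take $e=0$. Using fresh randomness, give each user a bit $\beta_u$ that equals one with probability $(1+f(S_u(1)))/2$. Given $\mathcal F_0$, these are independent fair bits. Write $\boldsymbol\beta=(\beta_1,\dots,\beta_n)$.

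Let $Y_i^j=(Y(i),\dots,Y(j))$ and $H_t=H(Y_0^{t-1}\mid\mathcal F_0)$. By stationarity, $H(Y_1^t\mid\mathcal F_1,\boldsymbol\beta)=H_t$. Since $\mathcal F_1$ determines $\mathcal F_0$ and $Y(0)$,
$$\begin{aligned}
I(\boldsymbol\beta;Y_1^t\mid\mathcal F_0,Y(0))
&\le(H_{t+1}-H_1)-H_t\\
&=H(Y(t)\mid\mathcal F_0,Y_0^{t-1})-H(Y(0)\mid\mathcal F_0)\\
&\le I(\mathcal F_0;Y(0)).
\end{aligned}$$
This bound does not depend on $t$. The epochs before $0$ are $\mathcal F_0$-measurable. Letting $t\to\infty$ and adding $I(\boldsymbol\beta;Y(0)\mid\mathcal F_0)$ therefore gives
$$I(\boldsymbol\beta;\mathbf Y\mid\mathcal F_0)\le I(\mathcal F_0,\boldsymbol\beta;Y(0)).\tag{2}$$

Apply Lemma 1 with $\xi_u=(S_u(0),\beta_u)$. Conditioning on a conditionally fair bit at most doubles the likelihood ratio, and $g(2x)\le2g(x)$. So the right side of (2) is at most $2n\delta_n$.

By conditional independence and symmetry, the left side is at least $nI(\beta_1;\mathbf Y\mid\mathcal F_0)$. Pinsker's inequality now yields
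$$\tfrac12\big\|\mathbb E[f\mid\mathbf Y,\mathcal F_0]\big\|_2^2\le I(\beta_1;\mathbf Y\mid\mathcal F_0)\le2\delta_n.\qquad\blacksquare$$

**Proof of Theorem 1:** Let $\varphi\in[0,1]$ be a function of $S_1(e+j)$. Then $\varphi-\mathbb E[\varphi\mid S_1(e)]$ is the sum of the $j$ differences
$$\mathbb E[\varphi\mid S_1(e+i+1)]-\mathbb E[\varphi\mid S_1(e+i)],\qquad 0\le i<j.$$
Apply Lemma 2 to each difference, and then condition on $(\mathbf Y,\mathcal F_e)$. This gives
$$\big\|\mathbb E[\varphi\mid\mathbf Y,\mathcal F_e]-\mathbb E[\varphi\mid S_1(e)]\big\|_2\le2j\sqrt{\delta_n}.\tag{3}$$

Fix $\ell$ and let $e=\lfloor(k-\ell)/m\rfloor$. The window $V_1$ is a function of $S_1(e+\ell+w+1)$. Apply (3) to the indicator of each of its $r^w$ values. By uniform continuity of entropy, $I(V_1;\mathbf Y\mid\mathcal F_e)\to0$ uniformly in $k$. Admissibility and stationarity then give
$$\begin{aligned}
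I_n(k,w)&\le I(V_1;\mathcal F_e\mid\mathbf P)+I(V_1;\mathbf Y\mid\mathcal F_e)\\
&\le I\big(X_1(1),\dots,X_1(w);(X_1(i))_{i\le-\ell}\mid P_1\big)+o(1).
\end{aligned}$$
As $\ell\to\infty$, the last mutual information decreases to $\rho_w$ by reverse martingale convergence. $\blacksquare$

## IV. Converse Results: What the Adversary Learns

### A. Linking Across a Pseudonym Change

Suppose every user's history has been exposed up to time $0$. Let $p_n$ be the largest probability of guessing the new pseudonym $\Pi_0(1)$ from $\mathcal F_0$ and $\mathbf Y$.

**Theorem 2.** For any prior and any admissible mechanism,
$$\mathbb E\frac{L}{L+n}\le p_n\le2\sqrt{\delta_n}.$$
Thus $p_n\to1$ if $L/n\to\infty$ in probability. If the variables $\log(1+L/n)$ are uniformly integrable, then $p_n\to0$ if and only if $\delta_n\to0$.

*Proof.* For the lower bound we use the randomized decoder of [14]. Select each released fragment $b$ with probability proportional to $\Pr(b\mid S)/\Pr(b)$. The correct fragment has weight $L$, and the other weights have conditional mean one. Jensen's inequality gives success probability at least $\mathbb E[L/(L+n-1)]$.

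For the upper bound, append an independent fair sign to every fragment, and include past signs in the histories. This changes neither $L$ nor the proof of Lemma 2. Let $f$ be the sign of user 1 in epoch $0$. Let $\hat f$ be the sign found at the pseudonym selected by a rule that ignores the signs. The success probability of that rule is
$$\mathbb E[f\hat f]\le\big\|\mathbb E[f\mid\mathbf Y,\mathcal F_0]\big\|_2\le2\sqrt{\delta_n}.$$

Finally, $p_n\to0$ forces $L/n\to0$ in probability. Under uniform integrability, this implies $\delta_n\to0$. $\blacksquare$

### B. Recovering the Routines

Two stationary systems are *disjoint* if their only stationary coupling is the independent one [12]. Factors of disjoint systems are disjoint. We say that $\mu$ has *personal routines* if two independent profiles almost surely have disjoint Pinsker factors. This holds for every prior on K-processes. It also holds when the routines are circle rotations whose frequency has a density.

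**Theorem 3.** If

- $\mu$ has personal routines;
- the symmetric mechanism is used, with any $a\in[0,1/2]$ and any finite $\tau$;

then $\mathcal T_1\subseteq\sigma(\mathbf P,\mathbf Y)$ for every $n$ and $m$. If moreover $\tau\mid m$ and $\delta_n\to0$, then
$$\lim_{n\to\infty}I_n(k,w)=\rho_w\qquad\text{uniformly in }k.$$
In that case, users have lifelong perfect privacy if and only if almost every profile is a K-process.

We need a classical property of the remote past [11]. Appendix A gives a short proof.

**Lemma 3.** Let $(U_k)$ be a finite-valued stationary process with past tail $\mathcal T$, and let $O_k$ be a fixed function of $U_k$. If $\psi$ is a bounded function of the process $O$, then $\mathbb E[\psi\mid\mathcal T]$ is also a function of $O$.

*Proof of Theorem 3.* Fix profiles with pairwise disjoint Pinsker factors. Take a finite set of times $\Gamma$ and functions $f_t:A\to\mathbb R$, $t\in\Gamma$, with $\sum_xf_t(x)=0$. Define
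$$x_u(\Gamma)=\mathbb E\Big[\prod_{t\in\Gamma}f_t(X_u(t))\ \Big|\ \mathcal T_u\Big].$$
We show by induction on $|\Gamma|$ that all these variables are functions of $\mathbf Y$. The empty set is trivial.

Noise at level $R$ multiplies the conditional mean of $f_t$ by
$$\lambda(R)=1-\frac{rR}{r-1}.\tag{4}$$
Let $c_\Gamma$ be the expected product of these multipliers over $t\in\Gamma$. It is a known positive number.

Apply Lemma 3 to blocks of length $\tau$. Let $U$ contain all samples and reports, and let $O$ contain the histograms of the reports at each time, which $\mathbf Y$ determines. Choose
$$\psi=\prod_{t\in\Gamma}\sum_uf_t(Z_u(t)).$$
The users are independent, and the noise on $\Gamma$ is independent of the samples and of the remote past. Expanding the product therefore gives
$$\mathbb E[\psi\mid\mathcal T]=\sum_{\Gamma_1\sqcup\dots\sqcup\Gamma_n=\Gamma}\ \prod_uc_{\Gamma_u}x_u(\Gamma_u).$$
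The left side is a function of $\mathbf Y$. By induction, so is every term in which no $\Gamma_u$ equals $\Gamma$. Hence $\sum_ux_u(\Gamma)$ is a function of $\mathbf Y$.

The same holds for every translate of $\Gamma$ and its functions. So $\mathbf Y$ determines the sum of the $n$ bounded stationary sequences $y_u(k)=x_u(\Gamma+k)$.

We separate the summands by the perfect-filtering argument of Furstenberg [12]. Let $(y_u)$ and $(y'_u)$ be conditionally independent copies given the whole sum sequence. They are jointly stationary. For $v\ne u$, disjointness makes each of $y_u,y'_u$ independent of each of $y_v,y'_v$. Thus
$$\mathbb E\big[(y_u(0)-y'_u(0))(y_v(0)-y'_v(0))\big]=0.$$
Since $\sum_v(y_v-y'_v)=0$, it follows that $y_u(0)=y'_u(0)$ almost surely. Therefore $y_u(0)$ is a function of the sum sequence, which completes the induction.

The products $\prod_tf_t$ span all functions of finitely many samples. So $\mathbf Y$ determines the conditional law of $X_1$ given $\mathcal T_1$, and with it the indicator of every event in $\mathcal T_1$. In particular, $I_n(k,w)\ge\rho_w$. Theorem 1 supplies the matching upper bound. $\blacksquare$

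**Example 1.** Let $X_u(k)=1$ if the fractional part of $\theta_u+k\alpha_u$ is below $1/2$, and $X_u(k)=0$ otherwise. The profile $\alpha_u$ is uniform on $(0,1/2)$, and the unknown phase $\theta_u$ is uniform on $(0,1)$. Take $m=1$. One epoch reveals only a count, so it leaks at most $n^{-1}\log(n+1)$ nats about user 1. However, these processes have zero entropy and are almost surely disjoint. The lifelong adversary recovers every sample of every user exactly.

### C. Arbitrary Priors

Some hypothesis is needed in Theorem 3. If all users have the same profile, symmetry hides their routines as well. An all-or-nothing law nevertheless holds for every prior.

**Theorem 4.** For any prior, any fixed $m$ and no obfuscation, there is a $\sigma$-field $\mathcal G\subseteq\mathcal T_1$ such that $\mathcal G\subseteq\sigma(\mathbf P,\mathbf Y)$ for every $n$, and
$$\lim_{n\to\infty}I_n(k,w)=I(V_1;\mathcal G\mid P_1)\qquad\text{for all }k,w.$$

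*Proof.* Construct infinitely many users on one probability space, and let $\mathbf Y^{(n)}$ be the observation for the first $n$. Let $\mathcal H_n$ be generated by $P_1$, the multiset $\{P_2,\dots,P_n\}$, $\mathbf Y^{(n)}$, and the profiles and samples of all users after $n$. These $\sigma$-fields decrease. Let $\mathcal G$ be their intersection.

Events in $\mathcal G$ are invariant under finite permutations of users $2,3,\dots$. The Hewitt–Savage zero-one law, applied with user 1 fixed, gives $\mathcal G\subseteq\sigma(P_1,X_1)$.

Let $\varphi$ be a bounded function of $(P_1,X_1)$. Neither the later users nor the order of $P_2,\dots,P_n$ helps to predict it. Hence
$$\mathbb E[\varphi\mid\mathbf P,\mathbf Y^{(n)}]=\mathbb E[\varphi\mid\mathcal H_n]\longrightarrow\mathbb E[\varphi\mid\mathcal G].$$
This proves the limit formula. Taking $\varphi$ to be $\mathcal G$-measurable proves recovery for every $n$.

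Since $m$ is fixed, $\delta_n\to0$. Suppose $\varphi$ depends on $P_1$ and finitely many samples. Then (3) gives
$$\mathbb E[\varphi\mid\mathcal G]=\mathbb E\big[\mathbb E[\varphi\mid S_1(e)]\mid\mathcal G\big]$$
for every $e$. Letting $e\to-\infty$ replaces $S_1(e)$ by $\mathcal T_1$, and the identity extends to all $\varphi\in L^2(P_1,X_1)$ by density. For $\mathcal G$-measurable $\varphi$, it implies $\|\varphi\|_2\le\|\mathbb E[\varphi\mid\mathcal T_1]\|_2$. So $\varphi$ is $\mathcal T_1$-measurable. $\blacksquare$

## V. Privacy Analysis: Markov Chain Model

Fix a strongly connected aperiodic directed graph on $A$ with edge set $E$. The stochastic matrices with support $E$ form an open set $\Theta\subset\mathbb R^d$, where $d=|E|-r\ge1$. Each user follows a stationary Markov chain, whose transition matrix $P_u$ has a bounded density on $\Theta$. For the symmetric mechanism, define
$$N=\begin{cases}1+a\sqrt m,&|E|=r^2,\\ 1+\sqrt{am},&|E|<r^2,\end{cases}
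\qquad
\Lambda=\min\big\{m^{d/2}N,\ \max(m,\tau)^{d/2}\big\}.$$

**Theorem 5.** In this model, let $\tau$ be a divisor of $m$, a multiple of $m$, or infinite.

- If $\Lambda=o(n)$, users have lifelong perfect privacy.
- If $a\to0$ and $\Lambda\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, users have no privacy.

**Intuition behind the Proof of Theorem 5:** One fragment distinguishes about $m^{d/2}$ transition matrices and $N$ noise levels. When $m^{d/2}N\gg n$, the pair $(P_u,R_u)$ is a visible signature. The adversary cannot attach a name to it at once, because he does not know $R_u$. But he can collect all fragments with the same signature until the level is redrawn. The resulting $\tau$ samples identify the user when $\tau^{d/2}\gg n$.

### A. Perfect Privacy Region

Let $p_{P,R}$ be the law of a fragment with transition matrix $P$ and constant noise level $R$.

**Lemma 4.** For $\eta>0$, there are a constant $C=C(r,\eta)$ and a probability mass function $q$ on $A^m$ such that
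$$\sum_b\frac{p_{P,R}(b)^2}{q(b)}\le Cm^{d/2}N$$
whenever $R\le a$ and all entries of $P$ on $E$ are at least $\eta$.

The proof is in Appendix B.

*Proof of the first part of Theorem 5.* Passing to subsequences, we may assume that the same term attains the minimum in $\Lambda$ for all $n$.

Suppose it is the second term, and put $m'=\max(m,\tau)$. Then $\mathbf Y$ can be simulated from the noise-free observation with epoch length $m'$: add independent noise to each fragment, cut it into pieces of length $m$, and shuffle. It suffices to treat that noise-free system, for which $N=1$. So in all cases we may assume that $R$ is constant within each epoch and $m^{d/2}N=o(n)$.

Next, reveal all data of users who have a transition probability on $E$ below $\eta$. Given who they are, the remaining users form a system of the same kind with a conditioned prior. For small $\eta$, at least $n/2$ users remain with probability tending to one. User 1 is revealed with a probability that vanishes with $\eta$, and leakage never exceeds $w\log r$. We may therefore assume that Lemma 4 applies to everyone.

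Fix $\ell$. Choose consecutive epoch boundaries $t_0<\dots<t_j$ with
$$t_0\le k-\ell,\qquad t_j\ge k+w+\ell,\qquad j\le2\ell+w+2.$$
Write $\mathbf R_u$ for all noise levels of user $u$, and set
$$U_u=(V_u,X_u(t_0),\dots,X_u(t_j)),\qquad \xi_u=(P_u,\mathbf R_u,U_u).$$
For a fragment $B$ of user 1 in one of these $j$ epochs, with noise level $R$,
$$\frac{\Pr(B\mid\xi_1)}{\Pr(B)}\le\frac{p_{P_1,R}(B)}{q(B)}\cdot\frac{q(B)}{\Pr(B)}\cdot\frac1{\Pr(U_1\mid P_1,\mathbf R_1)}.$$
The three factors have means at most $Cm^{d/2}N$, $1$ and $r^{w+j+1}$. Hölder's inequality, the bound $g(x)\le5x^{1/3}$ and Lemma 1 give $I(\boldsymbol\xi;Y(e))=o(n)$ for each of these epochs, uniformly in $k$.

By the Markov property, the $j$ epochs are independent given $\boldsymbol\xi$. Their joint observation $Y^*$ therefore satisfies $I(\boldsymbol\xi;Y^*)=o(n)$.

Let $\mathbf D$ consist of $(P_u,\mathbf R_u,X_u(t_0),X_u(t_j))$ for all users. Given $\mathbf D$, the other epochs are independent of $(V_1,\dots,V_n,Y^*)$, and the $V_u$ are independent of one another. Hence
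$$nI(V_1;\mathbf Y\mid\mathbf D)\le I(V_1,\dots,V_n;Y^*\mid\mathbf D)\le I(\boldsymbol\xi;Y^*)=o(n).$$
It follows that
$$I_n(k,w)\le I\big(X_1(1),\dots,X_1(w);X_1(-\ell),X_1(w+\ell)\mid P_1\big)+o(1).$$
The first term tends to zero as $\ell\to\infty$, by convergence to stationarity and dominated convergence. $\blacksquare$

### B. No Privacy Region

The adversary must estimate $P$ without knowing the noise level. Let $\pi$ be the stationary distribution of $P$, and put
$$M_t=\operatorname{diag}(\pi)P^t,\qquad Q=I-\tfrac1r\mathbf1\mathbf1^{\mathsf T},\qquad C_t(P)=QM_tQ.$$

**Lemma 5.** For almost every $P_0\in\Theta$, there are an integer $h$ and a globally Lipschitz map $\Psi$ such that
$$\Psi\big(sC_1(P),\dots,sC_h(P)\big)=(P,s)$$
for all $(P,s)$ in a neighborhood of $(P_0,1)$.

The proof is in Appendix C.

*Proof of the second part of Theorem 5.* All but an arbitrarily small part of the prior mass is covered by finitely many compact cubes on which Lemma 5 applies. Condition on $P_1$ lying in one of them, and use its $h$ and $\Psi$ on all fragments. The conditional density of $P_1$ is bounded, and mixing times are bounded on the cube. Constants below may depend on the cube.

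*Step 1: Estimation.* Let $\mathbf e_x$ denote a coordinate vector. To each time $k$ attach the statistic
$$\big(Q\,\mathbf e_{Z(k)}\mathbf e_{Z(k+t)}^{\mathsf T}Q\big)_{t=1}^h.$$
If $k,\dots,k+h$ share a noise level $R$, its conditional mean is $\lambda(R)^2(C_t(P))_{t\le h}$, by (4). Call $k$ *usable* if these $h+1$ times lie in one epoch and one noise period.

Average the statistic of user 1 over any fixed set of $T$ usable times. Given $P_1$ and her noise levels, the mean is $s(C_t(P_1))_{t\le h}$, where $s=1-O(a)$ is the average of $\lambda^2$.

We use McDiarmid's inequality for Markov and hidden Markov chains [18, Sec. 2]. It says that a function with bounded differences $c_i$ deviates from its mean by at least $x$ with probability at most $2\exp(-cx^2/\sum_ic_i^2)$, where $c>0$ depends only on the mixing time. Here $\sum_ic_i^2=O(1/T)$. Applying $\Psi$ to the average thus gives $(\hat P,\hat s)$ with
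$$\Pr\big(\|(\hat P,\hat s)-(P_1,s)\|>T^{-1/2}\log n\big)\le Ce^{-c\log^2n}.\tag{5}$$

Since $\Pr(Z_1(k)\ne X_1(k))\le a\to0$, it is enough to find the fragment of user 1 in the target epoch.

*Step 2: The case $m^{d/2}\ge n^{1+\epsilon/2}$.* If $\tau>h$, the epoch has at least $m/(h+1)$ usable times. By (5), user 1's fragment gives an estimate within $Cm^{-1/2}\log n$ of $P_1$ with probability $1-o(1)$.

If $\tau\le h$, use instead the consecutive pairs of reports that straddle a redrawing. Their law is $\bar WM_1\bar W$, where $\bar W$ is the known symmetric channel of level $a/2$. There are $\Omega(m)$ such pairs, and their indicators have summable covariances. Chebyshev's inequality and inversion of $\bar W$ give the same accuracy.

The estimates from the other $n-1$ fragments are independent of $P_1$. The probability that any of them is this close to $P_1$ is $O(nm^{-d/2}\log^dn)=o(1)$. So the nearest estimate identifies user 1.

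*Step 3: Signatures.* Now suppose $m^{d/2}<n^{1+\epsilon/2}$. Then $N\ge n^{\epsilon/2}$, $\tau>m$ and $\tau^{d/2}\ge n^{1+\epsilon}$. Choose
$$K=\big\lceil n^{2(1+\epsilon)/d}/m\big\rceil$$
epochs that include the target epoch and lie in one noise period. Let $R_1$ be user 1's level in that period. Give every fragment a signature $(\hat P,\hat F)$, where $\hat P$ comes from Step 1 and $\hat F$ is defined as follows.

- If $|E|=r^2$, let $\hat F=\hat s$ and $F(P,R)=\lambda(R)^2$.
- Otherwise fix $(i,j)\notin E$. Let $\hat F$ be the frequency of $(i,j)$ among consecutive reports, and let $F(P,R)$ be its probability. Then $F(P,0)=0$ and $\partial_RF(P,0)=(\pi_i+\pi_j)/(r-1)$.

In both cases $|\partial_RF|$ is bounded above and away from zero for $R\le a$ and large $n$. So the point $z=(P_1,F(P_1,R_1))$ has density $O(1/a)$. Its last coordinate lies in a fixed interval of length $O(a)$.

With probability $1-o(1)$, all $K$ fragments of user 1 satisfy
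$$\|\hat P-P_1\|\le Cm^{-1/2}\log n,\qquad|\hat F-F(P_1,R_1)|\le C\frac aN\log n.\tag{6}$$
Since $K$ is polynomial in $n$, this follows from (5), except for the forbidden-pair frequency.

For that frequency, condition on $X_1$ and $R_1$. The count splits, by parity of time, into two sums of independent indicators, each of mean at most $2a$. Since $am\ge n^\epsilon/4$, Bernstein's inequality puts it within $\sqrt{am}\log n$ of its conditional mean, except with probability $Ce^{-c\log^2n}$. That conditional mean has bounded differences $O(a)$ in $X_1$, so McDiarmid's inequality controls it to the same accuracy. As $\sqrt{a/m}\le2a/N$, this proves (6).

*Step 4: Linking.* Partition $\mathbb R^{d+1}$ into a grid of cells. The sides are $m^{-1/2}\log^2n$ in the first $d$ coordinates and $(a/N)\log^2n$ in the last. They are $o(1)$ and $o(a)$, respectively. Let $\mathcal C$ be the cell containing $z$.

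The probability that $z$ is within the errors in (6) of a cell wall is $O(1/\log n)$. So all $K$ signatures of user 1 lie in $\mathcal C$ with probability $1-o(1)$.

Any fixed cell equals $\mathcal C$ with probability
$$O\!\left(\frac{\log^{2d+2}n}{m^{d/2}N}\right)=o(1/n).$$
The other users' signatures are independent of $z$. Let $G$ be the set of chosen epochs in which none of them lies in $\mathcal C$. By a union bound and Markov's inequality, with probability $1-o(1)$ the set $G$ contains the target epoch and $|G|\ge K/2$.

*Step 5: Identification.* The adversary considers every cell that holds exactly one signature in the target epoch. He pools its fragments over all chosen epochs in which it holds exactly one. He then averages their statistics and applies $\Psi$.

On the events above, the pool for $\mathcal C$ consists exactly of user 1's fragments in $G$. The set $G$ depends only on $(P_1,R_1)$ and the other users, so (5) applies conditionally on these. With probability $1-o(1)$, the pooled estimate is within $\Delta=C(Km)^{-1/2}\log n$ of $P_1$.

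On the same events, every other pooled estimate is one of the at most $n-1$ estimates that the procedure would produce with user 1 removed. Those estimates are independent of $P_1$. One of them is within $\Delta$ of $P_1$ with probability $O(n\Delta^d)=o(1)$.

The pooled estimate nearest to $P_1$ therefore identifies $\mathcal C$, and hence user 1's fragment. $\blacksquare$

**Example 2.** Take the two-state chain of [1, Example 1], in which the transition $0\to0$ is forbidden and $d=1$. Let $m=\lceil n^{3/2}\rceil$. Without noise, $\Lambda\asymp n^{3/4}$, and users have lifelong perfect privacy. Now add noise with $a=n^{-1/2}$, drawing each user's level once. Then $\Lambda\asymp n^{5/4}$, and users have no privacy. Redrawing the level at each pseudonym change restores perfect privacy.

## VI. Discussion

### A. How Often to Redraw the Noise Level

It was suggested in [1] that periodic redrawing might make symmetric noise effective for Markov chains. Since $\Lambda\ge m^{d/2}$, none of the periods considered here improves the exponent $2/d$ when $a\to0$. Redrawing is needed for a different reason: it prevents the noise from becoming an identifier. A period $\tau=o(n^{2/d})$ preserves the noise-free privacy region. A period $\tau\ge n^{2/d+\epsilon}$ loses privacy as soon as $m^{d/2}N$ is polynomially larger than $n$.

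### B. Scope of the Results

All results assume independent users and simultaneous pseudonym changes. The condition $\delta_n\to0$ is sharp for linking in the sense of Theorem 2, but it is not necessary for perfect privacy under every prior. Identical users, for instance, are protected for all $m$.

The attack in Theorem 3 uses the infinite record, and we give no rate for finite records. The attack in Theorem 5 uses polynomially many epochs. That theorem leaves open the range in which $\Lambda$ lies between order $n$ and $n^{1+o(1)}$.

## VII. Conclusions

Against an adversary who never stops observing, changing pseudonyms before the predictive information reaches $\log n$ limits the leakage to that of the users' routines. Personal routines are exposed however often pseudonyms change and however large the crowd is. For Markov users, vanishing symmetric noise does not improve the exponent of the safe pseudonym lifetime, and a long-lived noise level can lower it. Finding the least distortion with which a data-dependent mechanism can conceal a routine remains open.

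## Appendix A: Proof of Lemma 3

Write $\bar H$ for entropy rate. We have
$$I(U_{<0};O_0^{t-1})\le I(U_{<0};U_0^{t-1})=H(U_0^{t-1})-t\bar H(U)=o(t).$$
So $H(O_0^{t-1}\mid U_{<0})=t\bar H(O)+o(t)$. Since $\mathcal T$ is shift-invariant, each term in the chain rule for this entropy satisfies
$$H(O_i\mid O_0^{i-1},U_{<0})\le H(O_0\mid O_{<0},\mathcal T)\le\bar H(O).$$
The last inequality must therefore be an equality. Hence $O_i$ is independent of $\mathcal T$ given $O_{<i}$, for every $i$.

Consequently, for bounded $\mathcal T$-measurable $\zeta$, we have $\mathbb E[\zeta\mid O]=\mathbb E[\zeta\mid O_{<i}]$ for every $i$. This variable is thus measurable with respect to the past tail $\mathcal T_O\subseteq\mathcal T$ of $O$. It follows that $\mathbb E[\zeta\psi]=\mathbb E\big[\zeta\,\mathbb E[\psi\mid\mathcal T_O]\big]$. Therefore $\mathbb E[\psi\mid\mathcal T]=\mathbb E[\psi\mid\mathcal T_O]$. $\blacksquare$

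## Appendix B: Proof of Lemma 4

On an alphabet of size $s$, every i.i.d. probability of a string of length $t\ge1$ is at most $C_st^{(s-1)/2}$ times its probability under the Krichevsky–Trofimov sequential estimator [16]. Use a uniform first symbol and one such estimator for the transitions out of each state. This gives a law $\kappa$ with $p_{P,0}\le Cm^{d/2}\kappa$ for all $P\in\Theta$. If $\kappa_R$ denotes $\kappa$ after noise of level $R$, then
$$p_{P,R}\le Cm^{d/2}\kappa_R.\tag{7}$$

We construct a set of at most $N$ levels such that every $R\le a$ has a level $R'$ in the set with
$$\sum_b p_{P,R}(b)^2/p_{P,R'}(b)\le C.\tag{8}$$
The lemma then follows from (7), with $q$ the uniform mixture of the $\kappa_{R'}$.

Symmetric noise is additive modulo $r$. By data processing for the $\chi^2$ divergence, the left side of (8) is at most
$$\left(1+\frac{(R-R')^2}{R'(1-R')}\right)^m.\tag{9}$$

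If $|E|<r^2$, use the levels $\min(j^2/m,1/2)$ for integers $1\le j\le N$. Let $R'$ be the smallest of them with $R'\ge R$. Then $\sqrt{R'}-\sqrt R\le m^{-1/2}$, so (9) is at most $e^8$.

If $|E|=r^2$, we use the fact that a positive chain already contains some symmetric noise, an idea due to Gray [17]. Let $W$ be the symmetric channel of a small level $R_0\le1/4$. Put $D_z=\operatorname{diag}(W^{-1}(\cdot,z))$. The signed measure
$$p'(z_1,\dots,z_m)=\pi D_{z_1}PD_{z_2}P\cdots D_{z_m}\mathbf1$$
has total mass one, and passing it through $W$ gives $p_{P,0}$.

Let $v$ be a probability row vector with all entries at least $\eta/2$. Then $vD_z=v(z)\mathbf e_z^{\mathsf T}+O(R_0)$. For sufficiently small $R_0=R_0(r,\eta)$, the vector $vD_zP$ is thus a positive multiple of a probability vector $P(z,\cdot)+O(R_0/\eta)$, whose entries are again at least $\eta/2$. Induction from $v=\pi$ shows that $p'$ is positive.

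Hence $p_{P,R}$ is the law $p'$ observed through noise of level $R_0+\lambda(R_0)R\in[R_0,3/4]$, and (9) holds with these composite levels. Use the set $\min(j/\sqrt m,1/2)$, $1\le j\le N$, so that $|R-R'|\le m^{-1/2}$. The bound is then at most $e^{4/R_0}$. $\blacksquare$

## Appendix C: Proof of Lemma 5

It suffices to show that $(P,s)\mapsto(sC_t(P))_{t\le h}$ has injective derivative at $(P_0,1)$ for some $h$. The inverse function theorem then gives a smooth local left inverse, which has a globally Lipschitz extension after shrinking its domain.

The kernels of these derivatives decrease with $h$ and eventually stabilize. So we must exclude, for almost every $P$, a nonzero pair $(\dot P,\sigma)$ such that
$$\dot C_t=2\sigma C_t\qquad\text{for all }t\ge1.\tag{10}$$
Dots denote derivatives in the direction $\dot P$.

Let $\nu$ be the uniform row vector and $v=\pi-\nu$. The doubly stochastic matrices lie in a proper affine subspace of $\mathbb R^d$, so $v\ne0$ almost everywhere.

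We have $P^t=\mathbf1\pi+(P-\mathbf1\pi)^t$, and the last term and its derivative tend to zero. Letting $t\to\infty$ in (10) gives
$$\dot v^{\mathsf T}v+v^{\mathsf T}\dot v=2\sigma v^{\mathsf T}v,$$
so $\dot v=\sigma v$. Since $M_t=C_t+v^{\mathsf T}\nu+\nu^{\mathsf T}v+\nu^{\mathsf T}\nu$, we obtain
$$\dot\pi=\sigma(\pi-\nu),\qquad\dot M_t=\sigma\big(2M_t-\pi^{\mathsf T}\nu-\nu^{\mathsf T}\pi\big).\tag{11}$$
If $\sigma=0$, then $\dot\pi=0$ and $\dot M_1=0$, so $\dot P=0$. We may thus normalize $\sigma=1$.

If $(i,j)\notin E$, then $M_1(i,j)$ vanishes on all of $\Theta$. But (11) gives $\dot M_1(i,j)=-(\pi_i+\pi_j)/r\ne0$, a contradiction.

If $|E|=r^2$, differentiate $M_2=M_1\operatorname{diag}(\pi)^{-1}M_1$ and substitute (11). The result is an equation between rational functions of $P$, defined on all of $\Theta$. At a symmetric $P$, with $J=\mathbf1\nu$, it reads
$$\tfrac2r(P^2-J)=\tfrac4r(P^2-J).$$
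This is false for symmetric $P\ne J$. The equation is therefore not an identity, and it holds only on a set of Lebesgue measure zero. $\blacksquare$
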